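\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\err}{err}
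\DeclareMathOperator{\FP}{FP}
\DeclareMathOperator{\FN}{FN}
\DeclareMathOperator{\cost}{cost}

\title{An Approximation Scheme for the Closest Log-concave Density\\ in Every Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the non-convex problem of finding the log-concave density that is closest, in total variation distance, to a given density $g$ on $\R^d$. We give a polynomial-time approximation scheme for it in every fixed dimension. For fixed $d$ and $\delta>0$, our algorithm samples and evaluates $g$, performs $\poly(1/\eps)$ operations on real numbers, and with high probability outputs a log-concave density $h$ with $\dtv(g,h)\le(1+\delta)\opt+\eps$. The degree of the polynomial does not depend on $\delta$. In contrast, for $d\ge4$ it is NP-hard to compute $\opt$ up to an inverse polynomial additive error.

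The scheme has two consequences for learning, again for fixed $d$ and $\delta$. First, log-concave densities on $\R^d$ can be learned properly and agnostically in polynomial time, with error $(3+\delta)\opt+\eps$, from a nearly optimal number $\widetilde O(\eps^{-(d+4)/2})$ of samples and no evaluations. Second, convex sets can be learned properly and agnostically in polynomial time, with error $(1+\delta)\opt+\eps$, under any unknown log-concave marginal.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Log-concavity is one of the most widely used shape constraints in density estimation. An estimator for this model should ideally have three properties. It should be \emph{proper}, so that its output is itself log-concave. It should be \emph{robust}, so that its error is comparable to the total variation distance between the data distribution and the model. It should also be computationally \emph{efficient}.

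Diakonikolas, Kane and Stewart~\cite{DKS16} obtained all three properties in one dimension. They first learn an unconstrained hypothesis $g$, and then solve the following problem up to a constant factor:
\begin{quote}
\emph{Given a density $g$, find the log-concave density closest to it in total variation distance.}
\end{quote}
They asked whether their techniques can be taken to higher dimensions. There, any two of the three properties are available. Minimum distance estimators are proper and robust~\cite{DKS17}, maximum likelihood is proper and efficient~\cite{ADSSV19}, and kernel smoothing is robust and efficient in fixed dimension~\cite{DLS19}.

The obstacle to having all three is the fitting problem displayed above. Its feasible set is not convex, and if we pass to logarithms to make the feasible set convex, the objective stops being convex. On the line, \cite{DKS16} get around this by dynamic programming: the two sides of a point interact only through a value and a slope. Already in the plane, the two sides of a cut interact through an entire function, and the corresponding table has exponential size. We show that the problem can nevertheless be solved almost optimally in every fixed dimension.

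\subsection{Our Results and Comparison to Prior Work}

\begin{definition}
A function $h:\R^d\to\R_+$ is \emph{log-concave} if $\ln h$, with values in $[-\infty,\infty)$, is concave. It is \emph{explicit} if it is given as $\exp(\min_i\ell_i)$ on a convex polytope and as $0$ elsewhere, for finitely many affine functions $\ell_i$. For a density $g$, let $\opt(g)$ be the infimum of $\dtv(g,h)$ over all log-concave densities $h$.
\end{definition}

Running times are measured in the real-number model of Section~\ref{sec:prelims}. In the statements below, $\eps,\delta\in(0,1/3)$, and $C_d$ depends only on $d$.

\begin{theorem}[Main Result]\label{thm:main}
For every $d\ge1$ and $\delta$ there is an algorithm that, given $\eps$ and the ability to sample from and evaluate an arbitrary density $g$ on $\R^d$, runs in time $O_{d,\delta}(\eps^{-C_d})$ and outputs an explicit log-concave density $h$ such that, with probability at least $1-\eps$,
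\[
\dtv(g,h)\le(1+\delta)\,\opt(g)+\eps .
\]
\end{theorem}

No smoothness, boundedness or tail assumption is made on $g$. Since $\dtv(g,h)$ is easy to estimate, the theorem also approximates the distance from $g$ to log-concavity. We know of no earlier approximation scheme for this problem in any dimension $d\ge2$. The hidden constant is very large, and we make no attempt to estimate it. Some multiplicative loss is needed, at least from dimension four on.

\begin{proposition}\label{prop:hard}
For every fixed $d\ge4$, it is NP-hard to compute $\opt(g)$ within an additive $\eps$, where $g$ is the uniform density on a given union of rational boxes and $1/\eps$ is given in unary.
\end{proposition}

Our first application is an estimator with all three properties. It uses only samples.

\begin{theorem}[Robust Proper Density Estimation]\label{thm:learn}
For every $d\ge1$ and $\delta$ there is an algorithm that, given $\eps$ and $O_{d,\delta}(\eps^{-(d+4)/2}\ln^{C_d}(1/\eps))$ samples from an arbitrary density $f$ on $\R^d$, runs in time $O_{d,\delta}(\eps^{-C_d})$ and outputs an explicit log-concave density $h$ such that $\dtv(f,h)\le(3+\delta)\opt(f)+\eps$ with probability at least $9/10$.
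\end{theorem}

Even when $\opt(f)=0$, one needs $\Omega_d(\eps^{-(d+4)/2})$ samples~\cite{DL01,KDR19}, so the sample size is optimal up to logarithmic factors. The approximation factor does not depend on the dimension. It comes arbitrarily close to the factor $3$ that the minimum distance method guarantees with unlimited computation~\cite{Yat85,DL01}. For $d=1$, the algorithm of~\cite{DKS16} has an unspecified constant factor, but it is faster and avoids the logarithmic loss.

The second application is to classification.

\begin{theorem}[Proper Agnostic Learning of Convex Sets]\label{thm:pac}
For every $d\ge2$ and $\delta$ there is an algorithm with the following guarantee. Let $(x,y)\in\R^d\times\{0,1\}$ have any distribution in which $x$ has an unknown log-concave density. Given $\eps$ and independent examples, the algorithm runs in time $O_{d,\delta}(\eps^{-C_d})$ and outputs a convex polytope $P$ such that, with probability at least $4/5$,
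\[
\Pr[\one_P(x)\ne y]\le(1+\delta)\inf_{K\text{ convex}}\Pr[\one_K(x)\ne y]+\eps .
\]
\end{theorem}

\subsection{Related Work}

\paragraph{Log-concave Density Estimation.}
The first sample complexity bound valid in all dimensions was proved in~\cite{DKS17}, by an inefficient estimator. Kur, Dagan and Rakhlin~\cite{KDR19} determined the minimax rate in total variation up to logarithmic factors. De, Long and Servedio~\cite{DLS19} gave a non-proper algorithm that tolerates contamination, uses $\widetilde O_d(\eps^{-d-2})$ samples, and runs in polynomial time for fixed $d$. Projection in Kullback--Leibler divergence is a convex problem~\cite{DSS11}, and its empirical version, the maximum likelihood estimator, can be approximated in polynomial time~\cite{ADSSV19}. However, an arbitrarily small mass placed far away can change that projection completely. Recent work of Compton and Li~\cite{CL26} gives fast robust non-proper estimators in Hellinger distance on the line.

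\paragraph{Fitting Convex Sets.}
In the plane, dynamic programming gives proper agnostic learners for convex sets with error $\opt+\eps$ under the uniform distribution~\cite{BMR22,EGR25}. Harms and Yoshida~\cite{HY22} study testing and learning convex sets in higher dimensions under product distributions. For arbitrary weighted point sets, the best convex set is NP-hard to find in $\R^3$, and its weight is hard to approximate in $\R^4$~\cite{ALP22}. Proposition~\ref{prop:hard} adapts the cyclic polytope reduction of~\cite{ALP22} to densities.

\paragraph{Tools.}
We use the shifting method of Baker~\cite{Baker94} and Hochbaum and Maass~\cite{HM85}, the greedy selection rule of C\'ordoba and Fefferman~\cite{CF75}, and the classical relation between caps and Macbeath regions~\cite{BL88}, which also underlies modern work on polytope approximation~\cite{AFM17}. Bounds on the convex hull of two close convex bodies, like the one in the proof of Lemma~\ref{lem:push}, occur in work on the stability of the Brunn--Minkowski inequality~\cite{FvHT23}.

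\subsection{Overview of our Techniques}

The region under the graph of $\ln h$ is a convex subset of $\R^{d+1}$, and the $L_1$ distance becomes the measure of the symmetric difference under the log-concave weight $e^t\,dx\,dt$. We therefore solve a more general problem, that of fitting a convex set to given labels under any log-concave weight. Let $K$ be an unknown good solution, let $K_0$ be the current one, and let $E$ be the sum of their errors. We show how to find a solution that is worse than $K$ by only $\gamma E$, for any constant $\gamma>0$. Repeating this a logarithmic number of times gives the scheme. Each round has two steps.

The first step \emph{encloses} $K$. It finds a polytope $L$ that exceeds $K$ by mass $O_\gamma(E)$ and misses only $\gamma E$ of its positively labeled mass. To do this we push the facets of $K_0$ outwards. The mass of the result is controlled by a linear function of the displacements, so we can choose them by a minimum cut. An argument with mixed volumes shows that cheap displacements exist.

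The second step \emph{cuts} caps off $L$. We want a union of caps that is as good as $L\setminus K$, up to a small fraction of the mass of $L\setminus K$. The optimal union may consist of polynomially many overlapping caps, of very different sizes and shapes. We attach to each cap its mass and its moment matrix, and show that caps for which these are far apart hardly interact, even in aggregate. Moment matrices correspond to elements of the group of triangular matrices. This group is solvable, so the shifting method can be applied to it one diagonal at a time. The problem then falls apart into independent subproblems of constant size.

Finally, to obtain a nearly optimal sample size we alternate between learning and fitting. Given a log-concave hypothesis $h_0$, we construct $\widetilde O(\eps^{-d/2})$ cells on which any other log-concave density $h$ can be described up to error $\gamma\|h-h_0\|_1+\eps$. Estimating the masses of these cells gives a better non-proper hypothesis, and Theorem~\ref{thm:main} makes it proper again.

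\subsection{Organization}
Section~\ref{sec:prelims} collects standard facts. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Section~\ref{sec:apps} proves Theorems~\ref{thm:learn} and~\ref{thm:pac}. Section~\ref{sec:disc} lists open questions. The appendix contains two deferred proofs and the proof of Proposition~\ref{prop:hard}.

\section{Preliminaries}\label{sec:prelims}

We write $p(A)=\int_Ap$, $a_+=\max(a,0)$, and $\dtv(f,g)=\frac12\|f-g\|_1$. The positive constants $c,C$, which may change from line to line, and the constants in $O(\cdot)$ depend only on the dimension unless a subscript says otherwise. The degree of every polynomial bound depends only on the dimension, while its coefficient may depend on fixed parameters such as $\delta$. We may assume that $\eps$ is sufficiently small.

Arithmetic, comparisons, $\exp$, $\ln$, drawing a uniform number in $[0,1]$, and oracle calls have unit cost. In fixed dimension, an arrangement of hyperplanes can be triangulated in polynomial time, and the integral over a simplex of a quadratic times the exponential of an affine function has a closed form. Hence masses and moments of explicit functions on polyhedral sets can be computed in polynomial time.

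\begin{fact}[{\cite{LV07}; see also \cite[Lemma 4]{KDR19}}]\label{fact:iso}
A log-concave density $f$ that is isotropic (mean zero, identity covariance) satisfies $f(x)\le Ce^{-|x|/C}$ everywhere and $f(x)\ge1/C$ for $|x|\le1/10$.
\end{fact}

\begin{fact}[see~\cite{Sch14}]\label{fact:convex}
The following hold in $\R^m$.
\begin{enumerate}
\item[(i)] If $X$ is convex, the points of a ball of radius $R$ that are within distance $\rho$ of $\partial X$ have volume $O(R^{m-1}\rho)$.
\item[(ii)] (Pr\'ekopa--Leindler) If $p$ is log-concave and $X,Y$ are convex, then $p((1-\lambda)X+\lambda Y)\ge p(X)^{1-\lambda}p(Y)^\lambda$ for $0<\lambda<1$.
\item[(iii)] For convex bodies $X,Y$, let $\sigma_X(u)=\max_{x\in X}\langle x,u\rangle$ and $V(Y,X)=\frac1m\int_{\partial Y}\sigma_X(n(y))\,dy$, where $n(y)$ is the outer unit normal. This mixed volume is monotone under inclusion in both arguments, $V(Y,Y)=\vol Y$, and $V(Y,X)^m\ge(\vol Y)^{m-1}\vol X$.
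\item[(iv)] For a simplex $S$, let $\widehat S$ be its dilate by the factor $m+2$ about its centroid. If $S$ has the largest volume among simplices with vertices in a finite full-dimensional set, then $\widehat S$ contains that set.
\end{enumerate}
\end{fact}

Part (iv) holds because maximality forces all barycentric coordinates to be at least $-1$.

\section{Proof of Theorem~\ref{thm:main}: Our Algorithm and its Analysis}\label{sec:main}

Throughout this section, $m\ge2$ and $p$ is a bounded log-concave function on $\R^m$ with bounded support.

\subsection{The Structure of Unions of Caps}

A \emph{cap} is an open halfspace $H$ with $p(H)>0$. The \emph{frame} of $H$ is a choice of affine coordinates, together with a rescaling of $p$, in which $p\one_H$ is an isotropic density. Let $\Sigma_H$ be the second moment matrix of the vector $(1,x)$, where $x$ has density $p\one_H/p(H)$. Let $A_H$ be the block diagonal matrix with blocks $p(H)$ and $\Sigma_H$.

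\begin{definition}
Positive definite matrices $A,A'$ are \emph{$B$-comparable} if $A/B\preceq A'\preceq BA$. Two caps $H,H'$ are
\begin{itemize}
\item \emph{$B$-comparable} if $A_H$ and $A_{H'}$ are;
\item \emph{$\tau$-adjacent} if $p(H\cap H')\ge\tau\max(p(H),p(H'))$;
\item \emph{$\kappa$-separated} if $p(H\triangle H')>\kappa\min(p(H),p(H'))$.
\end{itemize}
\end{definition}

These relations are unchanged by affine changes of coordinates and by rescaling $p$.

\begin{lemma}\label{lem:compare}
(i) Two $\tau$-adjacent caps are $O(\tau^{-3})$-comparable.
(ii) If $H'$ is $B$-comparable to $H$, then in the frame of $H$ we have $p(x)\le C_Be^{-|x|/C_B}$ for all $x\in H'$.
(iii) A family of pairwise $\kappa$-separated caps, all $B$-comparable to one cap $H$, has $O_{B,\kappa}(1)$ members.
\end{lemma}

\begin{proof}
(i) The two masses are within a factor $1/\tau$. Let $\nu,\nu_H,\nu_{H'}$ be the normalized restrictions of $p$ to $H\cap H'$, $H$ and $H'$, and let $\ell$ be affine with $\E_{\nu_{H'}}\ell^2=1$. The law of $\ell$ under $\nu_{H'}$ is log-concave, so the one-dimensional case of Fact~\ref{fact:iso} gives $\nu_{H'}(|\ell|\le s)\le Cs$. Since $\nu\le\nu_{H'}/\tau$, we get $\E_\nu\ell^2\ge c\tau^2$. Since $\nu\le\nu_H/\tau$, we get $\E_{\nu_H}\ell^2\ge c\tau^3$. The reverse comparison is symmetric.

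(ii) In this frame $A_H$ is the identity. So $H'$ has mass at most $B$, mean of norm at most $\sqrt B$, and covariance with eigenvalues in $[1/B,B]$. Now apply Fact~\ref{fact:iso} to $\nu_{H'}$.

(iii) In the frame of $H$, any two members differ on a set of mass at least $\kappa/B$. By (ii), half of this mass lies in a fixed ball of radius $O_{B,\kappa}(1)$, where it occupies volume $\Omega_{B,\kappa}(1)$. The intersections of halfspaces with a fixed ball form a totally bounded family under the volume of the symmetric difference.
\end{proof}

\begin{claim}\label{clm:local}
Suppose that $p(x)\le Be^{-|x|/B}$ on a set $U$. Then $p(U\cap\{p\le\theta\})\le C_B\sqrt\theta$ for all $\theta>0$. Moreover, if $P$ is convex and $\cG$ is a finite family of halfspaces with $p(P\cap G)\le\tau$ for all $G\in\cG$, then $p(U\cap P\cap\bigcup\cG)\le C_B\tau^{1/(4m)}$.
\end{claim}

\begin{proof}
For the first bound, integrate $p(x)\le(\theta Be^{-|x|/B})^{1/2}$. For the second we may assume that $\tau$ is small. The set $U\cap\{p\le\sqrt\tau\}$ has mass at most $C_B\tau^{1/4}$, and the rest of $U$ lies in the ball of radius $R=B\ln(B/\sqrt\tau)$. Let $X$ be the intersection of this ball with $P$ and $\{p>\sqrt\tau\}$. It is convex, and $\vol(X\cap G)\le\sqrt\tau$ for all $G\in\cG$. If a point of $X\cap G$ has distance $\rho$ from $\partial X$, then $X\cap G$ contains half of a ball of radius $\rho$, so $\rho=O(\tau^{1/(2m)})$. By Fact~\ref{fact:convex}(i), the remaining mass is $O(BR^{m-1}\tau^{1/(2m)})$.
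\end{proof}

The bounds in the next lemma do not depend on the number of caps or on their sizes.

\begin{lemma}\label{lem:union}
Let $\cH$ be a finite family of caps with union $W$.
\begin{enumerate}
\item[(i)] If $G$ is a cap with $p(G\cap H)\le\tau p(G)$ for all $H\in\cH$, then $p(G\cap W)\le C\tau^{1/(4m)}p(G)$.
\item[(ii)] The set $\bigcup_{H\in\cH}\{x\in H:p(x)\le\theta\sup_Hp\}$ has mass at most $C\sqrt\theta\,p(W)$.
\item[(iii)] For every $\gamma>0$ there is $\cH'\subseteq\cH$ with $\sum_{H\in\cH'}p(H)\le C_\gamma\,p(W)$ and $p(W\setminus\bigcup\cH')\le\gamma\,p(W)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Claim~\ref{clm:local} in the frame of $G$, with $U=P=G$.

For the other parts, define the \emph{core} of $H$ to be the ellipsoid that is the ball $|x|\le1/20$ in its frame. Let $\cE_H$ be the core translated so that it is centered at the origin. By Fact~\ref{fact:iso}, the core lies in $H$ and has mass at least $c\,p(H)$. The same fact gives constants $c_1>0$ and $C_1\ge1$ such that, for every $x$ in the core,
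\begin{equation}\label{eq:core}
x+\cE_H\subseteq\{y\in H:p(y)\ge c_1p(x)\}\subseteq x+C_1\cE_H,\qquad p(x)\vol\cE_H\ge c\,p(H).
\end{equation}
Suppose that $x$ lies in the cores of both $H$ and $H'$, and let $w\in\cE_{H'}$. Both points $x\pm w$ have $p\ge c_1p(x)$, and at least one lies in $H$. Hence $w\in C_1\cE_H$. It follows that $x+\cE_{H'}/C_1\subseteq H\cap H'$, and by~\eqref{eq:core} this set has mass at least $c\,p(H')$. By symmetry, $H$ and $H'$ are $c$-adjacent, and so they are $C$-comparable.

Choose a maximal subfamily $H_1,H_2,\dots$ of $\cH$ with disjoint cores. Then $\sum_jp(H_j)\le Cp(W)$. Assign each $H\in\cH$ to some $H_j$ whose core meets its own, and let $U_j$ be the union of the caps assigned to $H_j$. By Lemma~\ref{lem:compare}(ii), Claim~\ref{clm:local} applies to $U_j$ in the frame of $H_j$ with $B=O(1)$. In that frame, the assigned caps have $p(H)\le C$ and $\sup_Hp\le C$. Their contribution to the set in (ii) therefore has mass at most $C\sqrt\theta\,p(H_j)$, and summing over $j$ proves (ii).

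For (iii), keep adding to $\cH'$ any cap of which more than a $\tau$ fraction is still uncovered. Then $\sum_{\cH'}p(H)\le p(W)/\tau$. At the end, the convex set $P=\R^m\setminus\bigcup\cH'$ satisfies $p(P\cap H)\le\tau p(H)$ for all $H\in\cH$. Claim~\ref{clm:local} gives $p(P\cap U_j)\le C\tau^{1/(4m)}p(H_j)$. Sum over $j$ and take $\tau$ small in terms of $\gamma$.
\end{proof}

We will divide caps into clusters by the following shifting lemma, proved in Appendix~\ref{app:shift}.

\begin{lemma}\label{lem:shift}
For all $k$, $B\ge1$ and $\beta>0$ there are a number $B'$ and a finite list of labelings of the $k\times k$ positive definite matrices such that:
(i) any two $B$-comparable matrices get different labels in at most a $\beta$ fraction of the labelings;
(ii) in each labeling, any two matrices with the same label are $B'$-comparable.
A label is computed with $O_k(1)$ operations and roundings to an integer.
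\end{lemma}

We apply this only to matrices whose eigenvalues and inverse eigenvalues are polynomially bounded, so the roundings can be done by binary search.

\subsection{Enclosing a Nearby Convex Set}

Here we take $p$ to be upper semicontinuous, as explicit functions are. Let $K_0$ be a full-dimensional polytope, with an inequality $\langle x,u_F\rangle\le b_F$, $|u_F|=1$, for each facet $F$. For a vector $s=(s_F)\ge0$, define
\[
K_0[s]=\{x:\langle x,u_F\rangle\le b_F+s_F\text{ for all }F\},\qquad\cost(s)=\sum_Fs_F\int_Fp,
\]
where the integrals are with respect to surface area. The function $\lambda\mapsto p(K_0[\lambda s])$ is log-concave by Fact~\ref{fact:convex}(ii). Its right derivative at $0$ is at most $\cost(s)$, because $K_0[\lambda s]\setminus K_0$ is covered by prisms of heights $\lambda s_F$ over the facets and a set of volume $O(\lambda^2)$. So $p(K_0[s])\le p(K_0)\exp(\cost(s)/p(K_0))$ when $p(K_0)>0$. In particular,
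\begin{equation}\label{eq:variation}
p(K_0[s]\setminus K_0)\le2\cost(s)\qquad\text{whenever }\cost(s)<p(K_0).
\end{equation}

\begin{lemma}\label{lem:push}
There is $c_0=c_0(m)\in(0,1)$ such that the following holds. Let $K$ be a convex body with $p(K\cap K_0)>0$ and $\eta:=p(K\triangle K_0)\le c_0\,p(K\cap K_0)$. For every $\gamma\in(0,1/2)$ there is $s\ge0$ with
\[
\cost(s)\le C\ln(1/\gamma)\,\eta\qquad\text{and}\qquad p(K\setminus K_0[s])\le\gamma\eta .
\]
\end{lemma}

\begin{proof}
We first treat Lebesgue measure, then pass to the level sets of $p$, and then define $s$.

\emph{Lebesgue measure.} Let $X,Y$ be convex bodies such that $A=X\cap Y$ has positive volume. Put $Z=\conv(X\cup Y)$, $\Delta=\vol(X\triangle Y)$, and $I=\int_{\partial Y}|\sigma_X-\sigma_Y|(n(y))\,dy$. Since $|\sigma_X-\sigma_Y|\le\sigma_Z-\sigma_A$, Fact~\ref{fact:convex}(iii) gives
\begin{equation}\label{eq:I}
I\le m\,(V(Y,Z)-V(Y,A))\le m\,(\vol Z-\vol A).
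\end{equation}
Next, integrate the inequality $\sigma_Z\le\sigma_X+\sigma_Y-\sigma_A$ over $\partial A$. This gives $V(A,Z)\le\vol X+\vol Y-\vol A=\vol A+\Delta$, and hence $\vol Z\le(1+\Delta/\vol A)^m\vol A$. Consequently,
\begin{equation}\label{eq:hull}
\Delta\le\vol A\quad\Longrightarrow\quad\vol Z\le2^m\vol A\ \text{ and }\ I\le C\Delta .
\end{equation}

\emph{Level sets.} Translate and rescale so that the maximum of $p$ on $K\cap K_0$ is $p(0)=1$. For real $l>0$, let $X_l=K\cap\{p\ge e^{-l}\}$ and $Y_l=K_0\cap\{p\ge e^{-l}\}$, and define $A_l,Z_l,\Delta_l,I_l$ as above. Log-concavity gives $X_l\subseteq(l/l')X_{l'}$ for $l\ge l'$, and likewise for $Y,A,Z$. Therefore
\[
p(K\cap K_0)\le\sum_{j\ge1}e^{1-j}\vol A_j\le C\vol A_1,\qquad\text{and also}\qquad\sum_{j\ge1}e^{-j}\Delta_j\le2\eta .
\]
In particular, $\Delta_1\le\vol A_1$ if $c_0$ is small. For $y\in K_0$, the set $(y+A_1)/2\subseteq K_0$ has mass at least $c\sqrt{p(y)}\vol A_1$, while $p(K_0)\le C\vol A_1$. Hence $p\le C$ on $K_0$.

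Let $J\ge2$ be the first integer with $\Delta_J>\vol A_J$, or $J=\infty$ if there is none. For $j<J$ we have $I_j\le C\Delta_j$ by~\eqref{eq:hull}. For $j\ge J$ we have $Z_j\subseteq(j-J+2)Z_{J-1}$ and $\vol Z_{J-1}\le2^m\vol A_{J-1}\le2^m\Delta_J$. So $I_j\le C(j-J+2)^m\Delta_J$ by~\eqref{eq:I}. Summing,
\begin{equation}\label{eq:sumI}
\sum_{j\ge1}e^{-j}I_j\le C\eta .
\end{equation}

\emph{The displacements.} For a facet $F$, the function $\psi_F(l)=\sigma_{X_l}(u_F)-b_F$ is nondecreasing and concave on $(0,\infty)$. Put
\[
w_F(j)=\max(|\psi_F(j)|,|\psi_F(j+1)|),\qquad s_F=(2R+1)\inf_{j\in\Z,\,j\ge1}w_F(j),
\]
where $R$ is a large constant times $\ln(1/\gamma)$. On $K_0$ we have $p\le C\sum_{j\ge1}e^{-j}\one_{Y_j}$. The set $F\cap Y_j$ is part of both $\partial Y_j$ and $\partial Y_{j+1}$, with normal $u_F$. On it, the integrands of $I_j$ and $I_{j+1}$ are $|\psi_F(j)|$ and $|\psi_F(j+1)|$. By~\eqref{eq:sumI},
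\[
\cost(s)\le CR\sum_{j\ge1}e^{-j}(I_j+I_{j+1})\le CR\eta .
\]

Let $H_F=\{x:\langle x,u_F\rangle>b_F\}$. We may ignore facets with $p(K\cap H_F)=0$. For the others, write $\sup_{K\cap H_F}p=e^{-i}$. Fix an integer $j\ge1$ and let $l=\max(i,j+1)$. We claim that $\psi_F(l)\le w_F(j)$. This is clear if $l=j+1$. Otherwise $X_{l'}$ misses $H_F$ for all $l'<l$, so $\psi_F(l)\le0$ by continuity. By concavity, the slope of $\psi_F$ beyond $j+1$ is at most $2w_F(j)$, and so $\psi_F(l+R)\le(2R+1)w_F(j)$.

Since $j$ was arbitrary, every $x\in K$ with $\langle x,u_F\rangle>b_F+s_F$ has $p(x)\le e^{-R}\sup_{K\cap H_F}p$. Lemma~\ref{lem:union}(ii), applied to $p\one_K$ and the caps $H_F$, now gives $p(K\setminus K_0[s])\le Ce^{-R/2}p(K\setminus K_0)\le\gamma\eta$.
\end{proof}

\subsection{Main Algorithm}

An instance of the \emph{convex fitting problem} has three parts: an explicit log-concave weight $p\le1$ supported in $[0,1]^m$; a label function $q:[0,1]^m\to[0,1]$ that is constant on the cells of a regular grid; and a finite nonempty set $\cU$ of unit vectors. A \emph{$\cU$-polytope} is a set of the form $\{x\in[0,1]^m:\langle x,u\rangle\le b_u\text{ for all }u\in\cU\}$. Define the false positive mass, the false negative mass and the error of a set $K$ by
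\[
\FP(K)=\int_K(1-q)p,\qquad\FN(K)=\int_{[0,1]^m\setminus K}qp,\qquad\err(K)=\FP(K)+\FN(K).
\]
Since $\err(K)=\int|\one_K-q|\,p$, we have $p(K\triangle K')\le\err(K)+\err(K')$. We control the two kinds of error separately, because this will let us normalize a density without losing a constant factor.

\begin{theorem}\label{thm:fit}
For fixed $m\ge2$ and $\delta\in(0,1)$, there is a deterministic algorithm, running in time polynomial in the size of the instance and $1/\eps$, that outputs a list of $\cU$-polytopes with the following property. For every $\cU$-polytope $K$, some $P$ in the list satisfies
\[
\FP(P)\le\FP(K)+\delta\err(K)+\eps\qquad\text{and}\qquad\FN(P)\le\FN(K)+\delta\err(K)+\eps .
\]
\end{theorem}

Let $\zeta$ be a small constant times $\eps$, with $1/\zeta$ an integer. A \emph{grid halfspace} is a set $\{x:\langle x,u\rangle>b\}$ with $u\in\cU$ and $b\in\zeta\Z\cap[-2m,2m]$. A \emph{grid polytope} is the cube with some grid halfspaces removed. The algorithm has two subroutines.

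\begin{proposition}[{\tt Enclose}]\label{prop:enclose}
For fixed $\gamma\in(0,1/2)$ there are a constant $B$ and a polynomial-time algorithm that, given a $\cU$-polytope $K_0$, outputs a list of $\cU$-polytopes with the following property. For every $\cU$-polytope $K$, writing $E=\err(K_0)+\err(K)+\zeta$, some $L$ in the list satisfies
\[
\int_{K\setminus L}qp\le\gamma E+O(\zeta)\qquad\text{and}\qquad p(L\setminus K)\le BE .
\]
\end{proposition}

\begin{proof}
Let $\mu\ge1$ be a large constant depending on $m$ and $\gamma$. The list contains the empty set and the candidates from both of the following cases. None of them depends on $K$.

\emph{Case 1: $\mu E\le c_0\,p(K\cap K_0)$.} Then $K_0$ is full-dimensional. For a set $S$ of cubes of the $\zeta$-grid, let $a(S)$ be the integral of $qp$ over $\bigcup S\setminus K_0$. Let $s(S)$ be the smallest vector $s\ge0$ with $\bigcup S\subseteq K_0[s]$. We compute a set $S^*$ maximizing
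\[
\mu\,a(S)-\cost(s(S)),
\]
and take $L=K_0[s(S^*)]\cap[0,1]^m$. The maximization is a maximum weight closure problem, which one minimum cut solves~\cite{Pic76}. Indeed, for each facet, sort the displacements required by the individual cubes and create an item for each increment, with the corresponding cost. Choosing a cube earns a profit and forces us to buy all increments up to its displacement.

Comparing $S^*$ with the empty set gives $\cost(s(S^*))\le\mu\,a(S^*)\le\mu E$. By~\eqref{eq:variation}, $p(L\setminus K)\le(2\mu+1)E$.

Now take $s$ from Lemma~\ref{lem:push} with parameter $\gamma/2$, and let $S$ consist of the cubes that meet $K_0[s]$. Then $s(S)_F\le s_F+\sqrt m\,\zeta$. Since $K_0$ has surface area at most $2m$, we get $\cost(s(S))\le C\ln(1/\gamma)E$. Comparing $S^*$ with $S^*\cup S$ gives
\[
\mu\,a(S\setminus S^*)\le\cost(s(S^*\cup S))-\cost(s(S^*))\le\cost(s(S)).
\]
So $a(S\setminus S^*)\le\gamma E/2$ if $\mu$ is large enough. Every point of $K\setminus L$ is outside $K_0$, and is either outside $K_0[s]$ or in a cube of $S\setminus S^*$. Hence $\int_{K\setminus L}qp\le\gamma E$.

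\emph{Case 2: $\mu E>c_0\,p(K\cap K_0)$.} Then $p(K)=O_\gamma(E)$. For every simplex $T$ with vertices in $\zeta\Z^m\cap[0,1]^m$, we list the $\cU$-polytope $L_T$ with $b_u=\sigma_{\widehat T}(u)$.

Let $K'=K\cap\{p\ge\theta\sup_Kp\}$. Apply Lemma~\ref{lem:union}(ii) to $p\one_K$ and one halfspace containing the cube. It shows that $p(K\setminus K')\le\gamma E$ for a suitable constant $\theta=\theta(m,\gamma)>0$. The convex hull of the grid points in $K'$ misses only $O(\zeta)$ of the volume of $K'$. If this hull is not full-dimensional, or if $p(K)=0$, the empty set is a suitable $L$. Otherwise let $T$ be the largest simplex on these grid points, and let $z\in K'$ be its centroid. By Fact~\ref{fact:convex}(iv), $L_T$ contains the hull, which gives the first inequality.

For $x\in L_T$, the point $y=z+(x-z)/(m+2)$ lies in the cube and has $\langle y,u\rangle\le\sigma_T(u)$ for all $u\in\cU$. Thus $y\in K$. Log-concavity gives $p(y)^{m+2}\ge p(x)p(z)^{m+1}$, so $p(x)\le\theta^{-m-1}p(y)$. Integrating, $p(L_T)\le(m+2)^m\theta^{-m-1}p(K)=O_\gamma(E)$.
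\end{proof}

\begin{proposition}[{\tt Cut}]\label{prop:cut}
For fixed $\gamma\in(0,1/2)$ there is a polynomial-time algorithm that, given a $\cU$-polytope $L$, outputs a list of $\cU$-polytopes with the following property. For every grid polytope $K$, some $P$ in the list satisfies
\[
\max\{\FP(P)-\FP(K\cap L),\ \FN(P)-\FN(K\cap L)\}\le\gamma\,p(L\setminus K)+2\zeta .
\]
\end{proposition}

\begin{proof}
We prove the bound with $6\gamma$ in place of $\gamma$. Within this proof, all caps and integrals refer to the weight $p\one_L$, which we again call $p$. Let $C_\gamma\ge1$ be the constant of Lemma~\ref{lem:union}(iii), and set $\kappa=\gamma/C_\gamma$. Choose $\tau$ so that the factor $C\tau^{1/(4m)}$ in Lemma~\ref{lem:union}(i) is at most $\kappa$.

\emph{Clusters.} Among the $N$ grid halfspaces, discard those of mass less than $\zeta/N$. From the others, choose a maximal pairwise $\kappa$-separated family, which we call the \emph{net}. Join two caps of the net if they are $\tau$-adjacent. By Lemma~\ref{lem:compare}, all degrees in this graph are at most a constant $N_0\ge1$, and neighbors are $O(\tau^{-3})$-comparable.

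Apply Lemma~\ref{lem:shift} to the matrices $A_H$ with $\beta=\kappa/N_0$, and do the following for each labeling. Delete every cap that has a neighbor with a different label, and group the surviving caps into \emph{clusters} by label. Each cap is deleted in at most a $\kappa$ fraction of the labelings. Caps in different clusters are not $\tau$-adjacent. By Lemmas~\ref{lem:shift}(ii) and~\ref{lem:compare}(iii), each cluster has $O_\gamma(1)$ members.

\emph{The clusters are nearly independent.} Choose a subfamily $\cF_i$ of each cluster. Let $W_i=\bigcup\cF_i$ and $W=\bigcup_iW_i$. For a chosen cap $H$, let $Z_H$ be the part of $H$ covered by chosen caps that belong to other clusters and have mass at most $p(H)$. Each such cap meets $H$ in mass less than $\tau p(H)$, so $p(Z_H)\le\kappa p(H)$ by Lemma~\ref{lem:union}(i). A point that lies in $r$ of the sets $W_i$ lies in at least $r-1$ of the sets $Z_H$. Hence, for every function $0\le w\le1$,
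\begin{equation}\label{eq:additive}
0\le\sum_i\int_{W_i}wp-\int_Wwp\le\kappa\sum_i\sum_{H\in\cF_i}p(H).
\end{equation}

\emph{Optimization.} Define the loss and the penalized gain of $\cF_i$ by
\[
a(\cF_i)=\int_{W_i}qp,\qquad b(\cF_i)=\int_{W_i}(1-q)p-\kappa\sum_{H\in\cF_i}p(H).
\]
Round each loss up to a multiple of $\zeta/N$. For each possible total rounded loss, find subfamilies that maximize $\sum_ib(\cF_i)$, and put $L\setminus W$ on the list. Each cluster has a constant number of subfamilies, so the knapsack dynamic program does this in polynomial time.

\emph{Correctness.} Let $E=p(L\setminus K)$. Start with the grid halfspaces that define $K$, and modify this family in four steps. We record how much mass each step changes in the union.
\begin{enumerate}
\item Drop the discarded halfspaces. The change is at most $\zeta$.
\item Apply Lemma~\ref{lem:union}(iii). The change is at most $\gamma E$, and the masses now sum to at most $C_\gamma E$.
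\item Replace each cap by a cap of the net from which it is not $\kappa$-separated. The change is at most $\kappa C_\gamma E=\gamma E$, and the masses sum to at most $2C_\gamma E$.
\item Drop the deleted caps. For some labeling, the change is at most $2\kappa C_\gamma E=2\gamma E$.
\end{enumerate}
Fix that labeling. We have obtained subfamilies $\cF_i^*$ whose union $W^*$ differs from $L\setminus K$ by mass at most $4\gamma E+\zeta$. For them, the right side of~\eqref{eq:additive} is at most $2\gamma E$. Let $(\cF_i)$ be the choice of the algorithm with the same total rounded loss. By~\eqref{eq:additive},
\begin{gather*}
\int_Wqp\le\sum_ia(\cF_i)\le\sum_ia(\cF_i^*)+\zeta\le\int_{W^*}qp+2\gamma E+\zeta,\\
\int_W(1-q)p\ge\sum_ib(\cF_i)\ge\sum_ib(\cF_i^*)\ge\int_{W^*}(1-q)p-2\gamma E .
\end{gather*}
Removing $W$ from $L$ raises $\FN$ by $\int_Wqp$ and lowers $\FP$ by $\int_W(1-q)p$. So $P=L\setminus W$ satisfies the claim with the bound $6\gamma E+2\zeta$.
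\end{proof}

\begin{center}
\fbox{\parbox{0.92\textwidth}{
{\bf Algorithm} {\tt Fit}\\
Input: an instance $(p,q,\cU)$ and $\eps>0$.\\
Output: a list of $\cU$-polytopes as in Theorem~\ref{thm:fit}.
\begin{enumerate}
\item Set $\gamma=\delta/8$ and $K_0=\emptyset$. Let $B\ge1$ be the constant of Proposition~\ref{prop:enclose}.
\item Repeat $\lceil\log_2(1/\zeta)\rceil+1$ times:
\begin{enumerate}
\item Run {\tt Enclose} on $K_0$ with parameter $\gamma$.
\item Run {\tt Cut} with parameter $\gamma/B$ on each resulting $L$, and merge the lists.
\item Replace $K_0$ by a member of the merged list with the least error.
\end{enumerate}
\item Return the last merged list.
\end{enumerate}
}}
\end{center}

\begin{proof}[Proof of Theorem~\ref{thm:fit}]
Every polytope produced has at most $|\cU|+2m$ facets, so the running time is polynomial. Rounding the offsets of $K$ up to the grid changes its volume by $O(\zeta)$, by Fact~\ref{fact:convex}(i). We may thus assume that $K$ is a grid polytope. By the two propositions, each round produces some $P$ with
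\begin{equation}\label{eq:round}
\FP(P)\le\FP(K)+\gamma E+O(\zeta),\qquad\FN(P)\le\FN(K)+2\gamma E+O(\zeta),
\end{equation}
where $E=\err(K_0)+\err(K)+\zeta$. The next value of $\err(K_0)$ is therefore at most $\frac38\err(K_0)+\frac{11}8\err(K)+O(\zeta)$. Initially $\err(K_0)\le1$, so before the last round $\err(K_0)\le3\err(K)+O(\zeta)$. In that round $2\gamma E\le\delta\err(K)+O(\zeta)$, and~\eqref{eq:round} gives the theorem.
\end{proof}

\subsection{Putting Everything Together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to achieve error $(1+2\delta)\opt(g)+O(\eps)$. Fix a log-concave density $h^*$ with $\eta=\dtv(g,h^*)\le\opt(g)+\eps$. If $\eta>1-\eps$, any output will do, so assume otherwise.

\emph{Finding coordinates.} Since $\int\min(g,h^*)\ge\eps$, the density $g$ is a mixture that puts weight at least $\eps$ on a density $\nu\le h^*/\eps$. Consider coordinates in which $h^*$ is isotropic. By Fact~\ref{fact:iso}, $\nu$ gives mass at most $1/(4d+4)$ to the complement of a ball of radius $C\ln(1/\eps)$, and to any slab of width $2c\eps$. So, with probability at least $\eps^{d+1}/2$, a tuple of $d+1$ samples lies in this ball, with each point at distance at least $c\eps$ from the affine hull of its predecessors.

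In that event, the affine map taking the tuple to the standard simplex has coefficients at most $\poly(1/\eps)$, and so does its inverse. After a further fixed scaling and translation, $h^*$ has mass at least $1-\eps$ in $D=[0,1]^d$ and is bounded by a known $\Gamma=\poly(1/\eps)$. We carry out the next steps for $O(\eps^{-d-1}\ln(1/\eps))$ independent tuples, and analyze a successful one.

\emph{Lifting.} On the box $\Omega=D\times[\ln\eps,\ln\Gamma]$, let $p(x,t)=e^t$ and let $q(x,t)$ be the indicator of $e^t\le g(x)$. For $h:D\to[0,\Gamma]$, extended by zero, let $K_h=\{(x,t)\in\Omega:e^t\le h(x)\}$. Integrating over $t$ gives
\begin{equation}\label{eq:lift}
\int(h-g)_+=\FP(K_h)\pm\eps,\qquad\int(g-h)_+=\FN(K_h)+g_0\pm\eps,
\end{equation}
where $g_0=g(\R^d\setminus D)+\int_D(g-\Gamma)_+\ge0$ does not depend on $h$.

Mapping $\Omega$ to the unit cube and dividing $p$ by $\Gamma$ multiplies all masses by a common factor of at least $1/\poly(1/\eps)$. Replace $q$ by its $p$-weighted averages over the cells of a polynomially fine grid, estimated by evaluating $g$ at random points. By Fact~\ref{fact:convex}(i) and Hoeffding's inequality, with probability at least $1-\eps/3$ this changes $\FP$ and $\FN$ of all convex sets by at most $\eps$ in the original units.

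Let $\cU$ be a polynomially fine net of the unit vectors with nonnegative last coordinate. Every $\cU$-polytope has the form $K_h$ for an explicit log-concave $h$. Conversely, let $h'=h^*\one_D$. The set $K_{h'}$ is convex and closed downwards in $\Omega$. The direction to any other point of $\Omega$ from its nearest point in the closure of $K_{h'}$ therefore has nonnegative last coordinate. It follows that the smallest $\cU$-polytope containing $K_{h'}$ lies in a polynomially small neighborhood of it, and exceeds it by mass at most $\eps$.

\emph{Fitting and normalizing.} Both integrals in~\eqref{eq:lift} are at most $\eta+\eps$ for $h=h'$, so $\err(K_{h'})\le2\eta+O(\eps)$. Theorem~\ref{thm:fit}, run with inverse polynomial accuracy, thus lists an explicit log-concave $h$ with
\[
\max\Big\{\int(h-g)_+,\ \int(g-h)_+\Big\}\le(1+2\delta)\eta+O(\eps).
\]
Let $Z=\int h$. If $0<Z\le1$, then $\dtv(g,h/Z)=\int(g-h/Z)_+\le\int(g-h)_+$. If $Z\ge1$, then $\dtv(g,h/Z)=\int(h/Z-g)_+\le\int(h-g)_+$. If $Z=0$, the maximum equals $1$ and we may substitute the uniform density on $D$.

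So one of polynomially many normalized candidates has the desired error. We estimate $\dtv(g,h)=\E_{x\sim g}(1-h(x)/g(x))_+$ within $\eps$ for each normalized candidate $h$, and return the best one.
\end{proof}

\section{Applications to Robust Proper Learning}\label{sec:apps}

\subsection{Log-concave Densities}

A fixed partition with $\widetilde O(\eps^{-d/2})$ cells cannot approximate all log-concave densities within $\eps$. The next theorem, proved in Appendix~\ref{app:partition}, shows that this many cells suffice to improve on a given log-concave hypothesis.

\begin{theorem}\label{thm:partition}
Let $D=[0,1]^d$, $0<4\eps\le\gamma\le1/2$, and $\Lambda=\ln(1/\eps)$. Given an explicit log-concave $h_0:D\to[0,1]$ with $\int h_0\ge\gamma$, one can compute, in time polynomial in its size and $1/\eps$, a partition of $D$ into at most $(\Lambda/\gamma)^C\eps^{-d/2}$ polyhedral cells with the following property. For every log-concave $h:D\to[0,1]$ there is a function $u$, constant on each cell, with
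\[
\|h-u\cdot\max(h_0,\eps)\|_1\le\gamma\|h-h_0\|_1+(\Lambda/\gamma)^C\eps .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:learn}]
If $\opt(f)\ge1/3$, any output will do. Otherwise fix a log-concave density $h^*$ with $\eta=\dtv(f,h^*)\le\min(1/3,\opt(f)+\eps)$. It suffices to achieve error $(3+2\delta)\eta+O(\eps)$.

\emph{Finding coordinates.} Draw a large constant number of samples. Among the simplices $S$ spanned by them, choose one of least volume such that $\widehat S$ contains at least $60\%$ of them. For the analysis, let $h^*$ be isotropic and fix a ball of radius $O(1)$ with $h^*$-mass at least $0.99$. By the VC inequality, with probability $0.99$ the empirical frequencies of this ball and of all simplices are accurate within $0.01$.

Then the ball contains more than $60\%$ of the samples, so $\vol\widehat S=O(1)$ by Fact~\ref{fact:convex}(iv). Also $h^*(\widehat S)\ge1/4$. So $\widehat S$ meets the ball in volume $\Omega(1)$, and contains a ball of radius $\Omega(1)$ at distance $O(1)$ from the origin. Together with the volume bound, this shows that its diameter is $O(1)$. Thus $S$ determines coordinates that differ from the isotropic ones by bounded distortion.

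After scaling by $\Theta(\ln(1/\eps))$, we may assume that $h^*(D)\ge1-\eps$ for $D=[0,1]^d$. The conditional density $h^\circ$ of $h^*$ on $D$ is then at most a known $\Gamma=\polylog(1/\eps)$, with $\Gamma\ge1$. Replace each further sample that falls outside $D$ by a uniform point of $D$. The resulting distribution $f'$ has $\dtv(f',h^\circ)\le\dtv(f,h^\circ)\le\eta+\eps$.

\emph{One round.} Start with the uniform density on $D$. Given the current explicit log-concave density $h_r$, let $\Delta_r=\dtv(h_r,h^\circ)$ and $\tilde h=\min(h_r,\Gamma)\one_D$. If $\int\tilde h<1/10$, replace $\tilde h$ by $\one_D$. In both cases $\|\tilde h-h^\circ\|_1\le6\Delta_r$.

Apply Theorem~\ref{thm:partition} to $\tilde h/\Gamma$ with $\gamma=\delta/(100\Gamma)$ and with accuracy $\eps'=\eps/\polylog(1/\eps)$, chosen so that its additive term is at most $\eps/\Gamma$. We get $N=\eps^{-d/2}\polylog(1/\eps)$ cells. Let $w=\max(\tilde h/\Gamma,\eps')$. For a signed measure $\nu$ on $D$, define
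\[
T\nu=\sum_R\nu(R)\,\frac{w\one_R}{w(R)},
\]
where the sum is over the cells of positive volume. The map $T$ is linear, sends distributions to densities, contracts the $L_1$ norm, and fixes $uw$ whenever $u$ is constant on cells. Theorem~\ref{thm:partition} with $h=h^\circ/\Gamma$ therefore gives $\dtv(Th^\circ,h^\circ)\le6\gamma\Delta_r+\eps$.

Let $\hat f$ be the empirical distribution of $n$ fresh samples from $f'$, and put $g=T\hat f$. Then $\E\|g-Tf'\|_1\le\sqrt{N/n}$. For $n=N\eps^{-2}\polylog(1/\eps)$, Markov's inequality shows that $\dtv(g,Tf')\le\eps$ in all of $\lceil\log_2(1/\eps)\rceil$ rounds with probability $0.99$. In that event,
\[
\dtv(g,h^\circ)\le\eta+6\gamma\Delta_r+3\eps .
\]
We can evaluate $g$, and sample from it by rejection, in polynomial time. Let $h_{r+1}$ be the output of Theorem~\ref{thm:main} on $g$. Its size is $\poly(1/\eps)$ regardless of $r$. With probability at least $1-\eps$,
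\[
\Delta_{r+1}\le(2+\delta)\,\dtv(g,h^\circ)+\eps\le(2+\delta)\eta+\tfrac\delta5\Delta_r+10\eps .
\]
After $\lceil\log_2(1/\eps)\rceil$ rounds, $\Delta_r\le(2+2\delta)\eta+O(\eps)$. Since $\dtv(f,h^\circ)\le\eta+\eps$, the theorem follows.
\end{proof}

\subsection{Convex Sets}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
Use Theorem~\ref{thm:learn} to find an explicit log-concave density $p$ within $\eps$ of the marginal of $x$, and put $p$ in isotropic position. A cube of side $O(\ln(1/\eps))$ carries all but $\eps$ of its mass. Divide this cube into $\poly(1/\eps)$ grid cells, so finely that the cells meeting the boundary of any convex set have $p$-mass at most $\eps$. On each cell, let $q$ be the average label among $\poly(1/\eps)$ fresh examples, or $0$ if none falls there.

Consider the distribution in which $x\sim p$ and $y$ is a bit with mean $q(x)$. With probability $0.99$, the law of the pair (cell, label) under this distribution is within $O(\eps)$ of its true law. In that event, for every convex $K$, the misclassification probability of $K$ is within $O(\eps)$ of the value of $\err$ on its intersection with the cube.

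Let $\cU$ be a polynomially fine net of the sphere, so that every convex subset of the cube is within $p$-mass $\eps$ of a $\cU$-polytope. Rescale, apply Theorem~\ref{thm:fit}, and return the listed polytope of least error. Its misclassification probability is at most $1+2\delta$ times the optimum, plus $O(\eps)$. Adjusting $\delta$ and $\eps$ completes the proof.
\end{proof}

\section{Discussion and Future Directions}\label{sec:disc}

In fixed dimension, a log-concave density can be fitted to an arbitrary one almost optimally in polynomial time. Properness, robustness and a nearly optimal sample size are therefore compatible with efficiency.

Several questions remain. Our subproblems are local, which suggests that the estimator of Theorem~\ref{thm:learn} might be computable in time nearly linear in its sample size. The clusters that we search exhaustively grow quickly with $d$, and it would be interesting to obtain a dimension-independent factor in time $(d/\eps)^{O(d)}$. Proposition~\ref{prop:hard} does not cover $d=2$ and $d=3$. Finally, we have not shown that $3$ is the best factor for proper learning of this particular class.

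\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

Let $G_0$ be the group of $k\times k$ lower triangular matrices with positive diagonal. Write $A=T_0T_0^\top$ and $A'=T_0'T_0'^\top$ with $T_0,T_0'\in G_0$. These matrices are $B$-comparable exactly when $T_0^{-1}T_0'$ and its inverse have operator norm at most $\sqrt B$. So comparability with a bounded constant means that $T_0^{-1}T_0'$ lies in a fixed compact subset of $G_0$.

For $1\le j\le k$, let $G_j$ be the subgroup with unit diagonal in which the first $j-1$ subdiagonals vanish. Thus $G_k=\{I\}$. Let $\chi_0(T)$ be the vector of logarithms of the diagonal of $T$, and for $j\ge1$ let $\chi_j(T)$ be its $j$-th subdiagonal. Then $\chi_j:G_j\to\R^{k-j}$ is a homomorphism with kernel $G_{j+1}$. It has a continuous right inverse $e_j$: take $e_0(a)=\mathrm{diag}(e^{a})$, and for $j\ge1$ let $e_j(a)$ be the identity with $a$ placed on the $j$-th subdiagonal.

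Let $N=\lceil k^2/\beta\rceil$. A labeling is indexed by $(\omega_0,\dots,\omega_{k-1})\in\{0,\dots,N-1\}^k$, and uses constants $b_j>0$ fixed below. For $j=0,\dots,k-1$, round each coordinate of $\chi_j(T_j)$ down to the set $b_j(\omega_j+N\Z)$, obtaining a vector $a_j$. Then set
\[
R_j=e_j(\chi_j(T_j)-a_j),\qquad T_{j+1}=e_j(a_j)^{-1}\,T_j\,R_j^{-1}\in G_{j+1}.
\]
The label of $A$ is $(a_0,\dots,a_{k-1})$. Each $R_j$ lies in the compact set $e_j([0,Nb_j]^{k-j})$, and
\[
T_0=e_0(a_0)\cdots e_{k-1}(a_{k-1})\,R_{k-1}\cdots R_0 .
\]
If $A$ and $A'$ have the same label, then $T_0^{-1}T_0'=(R_{k-1}\cdots R_0)^{-1}R'_{k-1}\cdots R'_0$ lies in a fixed compact set. This proves (ii).

For (i), let $A$ and $A'$ be $B$-comparable. We show by induction that, if their labels agree before step $j$, then $T_j^{-1}T_j'$ lies in a compact set determined by $k,B,N,b_0,\dots,b_{j-1}$. This holds for $j=0$. Given it for $j$, choose $b_j$ to bound $\|\chi_j\|_\infty$ on that set. Each coordinate of $\chi_j(T_j)-\chi_j(T'_j)$ is then at most $b_j$ in absolute value, so at most one value of $\omega_j$ separates the two roundings of that coordinate. Hence $a_j\ne a_j'$ for at most a $k/N$ fraction of the values of $\omega_j$. If $a_j=a_j'$, then
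\[
T_{j+1}^{-1}T_{j+1}'=R_j\,T_j^{-1}T_j'\,R_j'^{-1},
\]
which continues the induction. In total, the labels differ in at most a $k^2/N\le\beta$ fraction of the labelings. \qed

\subsection{Proof of Theorem~\ref{thm:partition}}\label{app:partition}

For a convex body $X\subset\R^k$ and $z\in X$, the \emph{Macbeath region}, centered at the origin, is the symmetric convex set $M(z)=(X-z)\cap(z-X)$. Let $0<\lambda<1$ and $z'\in z+\lambda M(z)$. Taking convex combinations gives the standard relations
\begin{equation}\label{eq:macbeath}
(1-\lambda)M(z)\subseteq M(z')\subseteq(1+\lambda)M(z),\qquad|\psi(z')-\psi(z)|\le\lambda\psi(z),
\end{equation}
the second for every nonnegative concave function $\psi$ on $X$. The next lemma is a form of the economic cap covering of~\cite{BL88}. The rearrangement argument in its proof follows~\cite{Schm92}.

\begin{lemma}\label{lem:macbeath}
Let $X\subset\R^k$ be a full-dimensional polytope of diameter at most $R$, where $R\ge2$. Let $0<v\le1$ and $0<\lambda\le1/100$.
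\begin{enumerate}
\item[(i)] The set $\{z\in X:\vol M(z)\le v\}$ has volume $O(R^kv^{2/(k+1)})$.
\item[(ii)] In time polynomial in the size of $X$ and in $R/(\lambda v)$, one can find $O(\lambda^{-k}R^kv^{-(k-1)/(k+1)}\ln(R/v))$ points $z_i$ with $\vol M(z_i)\ge2^{-k}v$, such that the sets $z_i+\lambda M(z_i)$ cover $\{z:\vol M(z)\ge v\}$ and each point lies in $O(1)$ of the sets $z_i+4\lambda M(z_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We prove this for all $v>0$. Let $\Phi(z)=\vol M(z)=(\one_X*\one_X)(2z)$. We have
\[
\int_X(2v-\Phi)_+=2v\vol X-\int\Phi+\sup_A\int_A(\Phi-2v).
\]
The first two terms depend only on $\vol X$. By Riesz's rearrangement inequality, the last does not decrease when $X$ is replaced by a ball of the same volume, of radius $r\le R$. In that ball, $\Phi\ge c\,y^{(k+1)/2}r^{(k-1)/2}$ at distance $y$ from the boundary. Hence the integral is $O(v\cdot R^kv^{2/(k+1)})$, which gives (i).

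(ii) If $\vol M(z)\ge v$, then $M(z)$ contains a ball of radius $cv/R^{k-1}$. So a polynomially fine grid has a point in $z+\frac\lambda{20}M(z)$ for every such $z$. Among the grid points with $\vol M\ge2^{-k}v$, choose a maximal set for which the regions $z_i+\frac\lambda{20}M(z_i)$ are disjoint. The covering property follows from maximality and three applications of~\eqref{eq:macbeath}.

If $z\in z_i+4\lambda M(z_i)$, then the $i$-th disjoint region lies in $z+6\lambda M(z)$ and fills a constant fraction of it. This bounds the overlap. Finally, the disjoint regions with $\vol M(z_i)\in[v',2v']$ have volume $\Omega(\lambda^kv')$ each and lie in $\{\Phi\le Cv'\}$. Apply (i) and sum over dyadic $v'$.
\end{proof}

We now prove the theorem. Write $a\lesssim b$ for $a\le(\Lambda/\gamma)^Cb$. Let $Y=\{h_0\ge\eps\}$. Setting $h_0$ to zero outside $Y$ changes it by at most $\eps$ in $L_1$, so we assume this has been done. The function $\max(h_0,\eps)$ equals $h_0=e^\phi$ on $Y$ and $\eps$ elsewhere.

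\paragraph{A common majorant.}
We claim that there is a log-concave $b:D\to[0,1]$ with
\[
b\ge h_0,\qquad\|b-h_0\|_1\lesssim\|h-h_0\|_1+\eps,\qquad\int(h-b)_+\le2\eps .
\]
If $\|h-h_0\|_1\ge c\gamma/\Lambda$, take $b=\one_D$. Otherwise, lift $h_0$ and $h$ to closed convex subsets $K_0$ and $K$ of $D\times[\ln\eps,0]$, with weight $p=e^t$ as before. Then $p(K_0)\ge\gamma/2$ and $p(K\triangle K_0)\le\|h-h_0\|_1$. Lemma~\ref{lem:push} with parameter $\eps$ and~\eqref{eq:variation} give $s$ with $p(K\setminus K_0[s])\le\eps$ and $p(K_0[s]\setminus K_0)\le C\Lambda\|h-h_0\|_1$. The part of $K_0[s]$ inside the box is closed downwards, so it is the lift of a suitable $b$.

Replacing $h$ by $\min(h,b)$, we may assume $h\le b$. Put $\omega=|h-h_0|+(b-h_0)$, so that $\int\omega\lesssim\|h-h_0\|_1+\eps$. The function $b$ is used only in the analysis.

\paragraph{Tiles and cells.}
We will cover all but $\lesssim\eps$ of the volume of $D$ by $\lesssim\eps^{-d/2}$ centrally symmetric polytopes $Q$, called \emph{tiles}. Subdivide each tile by a grid of side $\rho$, in coordinates where it lies between balls of radii $1$ and $O(1)$. Suppose that a function $r$ on $Q$ has convex superlevel sets and takes values in an interval of length $a$. Applying Fact~\ref{fact:convex}(i) to each superlevel set gives
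\begin{equation}\label{eq:osc}
\sum_R\vol(R)\,\big(\sup_Rr-\inf_Rr\big)\le C\rho\,a\vol Q,
\end{equation}
where $R$ ranges over the pieces of $Q$. To form the partition, assign each point of $D$ to the first piece that contains it. The uncovered points form one more cell, on which we take $u=0$ at a cost of $\lesssim\eps$. It remains to choose a value of $u$ for each piece and to bound the sum of the errors over all pieces.

\paragraph{Tiles inside $Y$.}
Apply Lemma~\ref{lem:macbeath} to $X=\{(x,t):x\in Y,\ \ln\eps-4\le t\le\phi(x)\}$ with $v=\eps^{(d+2)/2}$ and $\lambda=1/(100\Lambda)$. This gives $\lesssim\eps^{-d/2}$ points $z_i=(x_i,t_i)$. Call $\phi(x)-t$ the \emph{gap} of $(x,t)$, and let $s_i$ be the gap of $z_i$. Keep the points with $s_i\le2$ and $\vol M(z_i)\le2^{d+1}v$. Let $S_i$ be the projection of $M(z_i)$ to $\R^d$. The tiles are $Q_i=x_i+\lambda S_i$, and we put $Q_i^+=x_i+2\lambda S_i\subseteq Y$. They have three properties.

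First, they cover all but $\lesssim\eps$ of the volume of $Y$. Above an interior point $x$ of $Y$, the volume of $M$ is continuous and tends to $0$ with the gap. If it reaches $v$ at a gap of at most $1$, then $x$ lies in a tile by~\eqref{eq:macbeath}. Otherwise a vertical unit segment above $x$ lies in the set of Lemma~\ref{lem:macbeath}(i), which has volume $\lesssim\eps$.

Second, the longest vertical chord of $M(z_i)$ has length $2s_i$, so $\vol M(z_i)=\Theta(s_i\vol S_i)$. Hence $s_i\ge cv$ and $\sum_is_i\vol Q_i\lesssim\eps^{-d/2}v=\eps$.

Third, each $x$ lies in $\lesssim1$ of the sets $Q_i^+$. If $x\in Q_i^+$, the vertical line over $x$ meets $z_i+4\lambda M(z_i)$ in a segment of length at least $4\lambda s_i$, on which the gap $s$ lies in $[s_i/2,2s_i]$. This segment has measure at least $2\lambda$ with respect to $ds/s$. The segments have bounded overlap and lie in the range $cv\le s\le4$, which has measure $O(\Lambda)$.

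Now fix $i$, and let $\ell\ge\phi$ be affine with $\ell(x_i)=\phi(x_i)$. For $y\in S_i$ we have $\phi(x_i+y)+\phi(x_i-y)\ge2t_i$. Hence $0\le\ell-\phi\le2s_i$ on $x_i+S_i$, and $0\le e^\ell-h_0\le Cs_i$ there. Since $\ell\ge-\Lambda$ on $x_i+S_i$ and $\ell(x_i)\le0$, the function $\ell$ varies by at most $1$ on $Q_i^+$. We claim that
\begin{equation}\label{eq:sup}
\sup_{Q_i}|h-e^\ell|\lesssim s_i+\frac1{\vol Q_i}\int_{Q_i^+}\omega .
\end{equation}
Let $r=he^{-\ell}$, which is log-concave, and let $x\in Q_i$. If $r(x)<1$, then $r\le r(x)$ on at least half of $x+\lambda S_i\subseteq Q_i^+$. This gives~\eqref{eq:sup} at $x$.

If $r(x)>1$, consider $\psi=\ln b-\ell$. It is concave on $Q_i^+$ with values in $[-2s_i,\Lambda]$, and $\psi(x)\ge\ln r(x)>0$. For $\theta=1/(2\Lambda)$ and $y\in\lambda S_i$ we get $\psi(x+\theta y)\ge(1-\theta)\psi(x)-s_i$. As $\theta\le1/2$ and $\theta\psi(x)\le1/2$, it follows that
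\[
e^{\psi(x+\theta y)}-1\ge c\,(e^{\psi(x)}-1)-s_i .
\]
Thus $b-h_0\ge c\,(h(x)-e^{\ell(x)})-Cs_i$ on a subset of $Q_i^+$ of volume $\theta^d\vol Q_i$. This proves~\eqref{eq:sup}.

On a piece $R$ of $Q_i$, take $u=\inf_Rr$. Since $ue^\ell\le h\le1$, we have $|h-uh_0|\le e^\ell(r-u)+2s_i$ on $R$. By~\eqref{eq:osc} and~\eqref{eq:sup}, the error on $Q_i$ is $\lesssim\rho\int_{Q_i^+}\omega+s_i\vol Q_i$. By the second and third properties, these errors sum to $\lesssim\rho\int\omega+\eps$.

\paragraph{Tiles outside $Y$.}
Since $\vol Y\ge\gamma/2$, the set $Y$ contains a ball of radius $c\gamma$. Move the origin to its center, so that the gauge $\|\cdot\|_Y$ is $O(1/\gamma)$ on $D$. The set $(1+\eps)Y\setminus Y$ has volume $O(\eps)$. The rest of $D\setminus Y$ is covered by the $O(\Lambda)$ shells $\{1+t\le\|x\|_Y\le1+2t\}$, where $t=\eps,2\eps,4\eps,\dots$ goes up to $O(1/\gamma)$.

For each $t$, apply Lemma~\ref{lem:macbeath} to $X=(1+4t)Y$ with $v=\eps^{(d+1)/2}$ and $\lambda=1/100$. The tiles are those sets $Q=z_i+\lambda M(z_i)$ that meet the shell, and we put $Q^+=z_i+4\lambda M(z_i)$. There are $\lesssim\eps^{-(d-1)/2}$ tiles in all, and they leave volume $\lesssim\eps$ uncovered. Applying~\eqref{eq:macbeath} to the concave function $1+4t-\|x\|_Y$ shows that $1+t/2\le\|x\|_Y\le1+3t$ on $Q^+$. So the sets $Q^+$ miss $Y$, and they have bounded overlap even across different shells.

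Let $x\in Q$ with $b(x)>0$, and let $\theta=1/(200\Lambda)$. Consider the points
\[
x'=(1-\theta)x+\theta\,\frac{x+y}{1+4t},\qquad y\in M(x).
\]
Since $(x+y)/(1+4t)\in Y$, where $b\ge\eps$, we have $b(x')\ge b(x)^{1-\theta}\eps^\theta\ge b(x)/e$. Since $\|x\|_Y\le1+3t$, we have $tx/(1+4t)\in M(x)$, and therefore $x'\in x+5\theta M(x)\subseteq Q^+$. The points $x'$ fill a set of volume $\gtrsim\vol Q$. As $b\le\omega$ outside $Y$, we conclude that
\[
\vol(Q)\,\sup_Qh\le\vol(Q)\,\sup_Qb\lesssim\int_{Q^+}\omega .
\]
On a piece $R$ of $Q$, take $u=\inf_Rh/\eps$. By~\eqref{eq:osc}, the errors on all these tiles sum to $\lesssim\rho\int\omega$.

\paragraph{Conclusion.}
The total error is $\lesssim\rho\|h-h_0\|_1+\eps$, and there are $\lesssim\rho^{-d}\eps^{-d/2}$ cells. The hidden factors do not depend on $\rho$. Taking $\rho$ to be a sufficiently large power of $\gamma/\Lambda$ proves the theorem. \qed

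\subsection{Proof of Proposition~\ref{prop:hard}}

We reduce from computing the independence number $\alpha$ of a graph on the vertices $1,\dots,n$, where $n>d$. Let $v_i\in[\frac14,\frac34]^d$ have $k$-th coordinate $\frac14+\frac12(i/n)^k$, and let $Z=\conv\{v_i\}$. This is a cyclic polytope. Since $d\ge4$, every segment $[v_i,v_j]$ is an edge of $Z$. Let $m_{ij}$ be its midpoint.

Shrink $Z$ about the average of its vertices by the factor $1-1/(10dn)$. Call the result $Z'$, and let $V=\vol Z'$. For an independent set $I$, the polytope $K_I=\conv(Z'\cup\{v_i:i\in I\})$ contains no $m_{ij}$ for which $ij$ is an edge of the graph.

All these points have rational coordinates with a common denominator $\poly(n)$. We can therefore choose a cube $Q$, centered at the origin and of side $1/\poly(n)$, with the following properties. The cubes $v_i+Q$ and $m_{ij}+Q$ are disjoint. For every independent $I$, the set $K_I+Q$ lies in $[0,1]^d$, has volume in $[V,(1+\frac1{4n})V]$, and misses $m_{ij}+Q$ for every graph edge $ij$. Finally, $\beta=\vol Q$ is at most $1/(2n^2)$. On $[0,1]^d$, define
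\[
q=q_0\Big(1+\sum_i\one_{v_i+Q}-\sum_{\text{edges }ij}\one_{m_{ij}+Q}\Big),
\]
where $q_0$ is chosen so that $\int q=V$. Then $V/2\le q_0\le2V\le1/8$, so $0\le q\le1$.

Take a grid of mesh $\zeta$ aligned with these cubes. Let $S$ contain, in each grid cell, one box that fills a fraction $q$ of the cell, and let $g=\one_S/V$. For a log-concave density $h$, put $h'=\min(h,1/V)$, which is log-concave. Applying Fact~\ref{fact:convex}(i) to its superlevel sets gives
\[
1-\dtv(g,h)=\int_Sh'=\int qh'\pm O(\zeta/V).
\]
Let $x_i=h'(v_i+Q)\in[0,\beta/V]$. By Fact~\ref{fact:convex}(ii), $h'(m_{ij}+Q)\ge\min(x_i,x_j)$. For any vertex set, its size minus the number of edges inside it is at most $\alpha$. Applying this to the sets $\{i:x_i>t\}$ and integrating over $t$, we obtain
\[
\int qh'\le q_0\Big(1+\sum_ix_i-\sum_{\text{edges }ij}\min(x_i,x_j)\Big)\le q_0\,(1+\alpha\beta/V).
\]
Conversely, if $I$ is a maximum independent set, the uniform density on $K_I+Q$ has $\int qh'\ge q_0(1+(\alpha-\frac14)\beta/V)$. For sufficiently small inverse polynomial $\zeta$ and $\eps$, an estimate of $\opt(g)$ within $\eps$ therefore determines $\alpha$. \qed

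\end{document}
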